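# Adaptive Incentive Design without Excitation or Monotonicity: The Exact Price of Unknown Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner offers incentives to $n$ competing agents, each with $m$ unknown cost parameters, in order to bring their play to a target. Known guarantees for this problem rely on exciting data, a monotone game, or extra information about the agents. We assume only that a planner who knew the true game could make the target its unique, non-degenerate stationary point. With exact responses, the target is then missed in at most $nm$ rounds, however the agents select among equilibria. Under arbitrary disturbances, one planner attains, on all such games at once, an $\ell_2$-gain of at most $(1+\eta)\sqrt{nm+1}$ times that of the informed planner, with an additive constant independent of the horizon. Both $nm$ and $\sqrt{nm+1}$ are optimal. The gain remains finite when uniqueness holds only among points satisfying the first- and second-order conditions for a local Nash equilibrium. The gain bounds come from an exact formula for the optimal gain, which also covers nonlinear and nonparametric classes of games.

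## 1 Introduction

Operators of energy, transport and online platforms influence their users through payments, usually without knowing the users' costs. They must learn those costs from the behavior that their own payments provoke. When users compete, an ill-chosen payment can create several equilibria, and the operator has no say in which one is played.

Ratliff and Fiez [1] formulated this problem for linearly parameterized costs and incentives. Their main theorem [1, Section 5] concerns exact responses. It shows that prediction errors vanish and that the parameter estimates converge exponentially. The theorem has three restrictions.

- It assumes persistence of excitation in the form $\xi\xi^\top\succeq cI$ for each regressor $\xi\in\mathbb R^m$. This forces $m=1$.
- The planner must be able to induce the target for every candidate parameter, not just the true one.
- Under Nash play, the resulting guarantee is that *some* equilibrium lies near the target. The agents need not play it.

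Later work controls the actual play by imposing more structure. The closest results are those of Vasileiou, Zhang and Zhang [2, 3]. For diagonally strictly convex polynomial games with i.i.d. noise, they replace persistent excitation by intermittent probing and obtain consistent estimates with $O(\sqrt T\log T)$ regret. Their model-free method [4] converges in strongly monotone games. Maheshwari et al. [5] use observed externalities, and Zhang et al. [6] learn finite games by paying no-regret players.

We need neither excitation nor monotonicity, and we make an assumption about the true game only. Let $e_k$ be the distance from the $k$th response to the target, and let $w_k$ measure how far that response is from satisfying the true equilibrium conditions. Suppose a planner who knows the game has an incentive that induces the target and guarantees $e_k\le\kappa w_k$. Our main result (Theorem 3) gives a planner that knows neither the game nor $\kappa$ and guarantees
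$$
\Big(\sum_{k\le T}e_k^2\Big)^{1/2}\le(1+\eta)\sqrt{nm+1}\;\kappa\Big(\sum_{k\le T}w_k^2\Big)^{1/2}+C
$$
for every $T$ and every sequence of responses. If $w\equiv0$, it misses the target at most $nm$ times. Neither $\sqrt{nm+1}$ nor $nm$ can be reduced. Theorem 2 identifies the optimal gain for every class of games with finite Dudley entropy integral.

Our games include those of [2, 3]. Our guarantees hold path by path, and we do not claim to sharpen their estimation or regret rates under persistent i.i.d. noise.

The gain criterion comes from robust and minimax adaptive control [7, 8]. Ho et al. [9] obtain finite mistake bounds in control by selecting consistent models, and the dimension count behind our noise-free result is classical [10]. The difficulty here is that the games a planner can steer form a nonconvex set, so the projected gradient analysis of [1] does not apply.

We learn a distribution over that set instead. The update combines algorithmic chaining [11, 12], nested exponential weights [13] and self-confident step sizes [14]. Bounds that do not grow with the horizon are known for smooth convex losses [15], realizable regression [16] and online inverse optimization [17, 18]. We need one for nonconvex losses with arbitrary errors and leading constant one, and prove it in Lemma 2. Our incentive step adapts the estimation-to-decisions principle of Foster et al. [19], and we bound its value with the leverage identity from optimal design [20].

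Section 2 sets up the model. Sections 3 and 4 describe the learning and design steps. Sections 5 and 6 treat exact and disturbed responses, Section 7 gives lower bounds and an application, and Section 8 concludes.

## 2 Problem Formulation

Agent $i\in\{1,\dots,n\}$ chooses $x_i$ in a compact interval or a circle $X_i$. Let $X=\prod_iX_i$. As in [1], the agent minimizes
$$
f_i(x;\theta,\alpha)=\langle\Phi(x),\theta_i\rangle+\langle\Psi(x),\alpha_i\rangle ,
$$
where $\Phi:X\to\mathbb R^m$ and $\Psi:X\to\mathbb R^s$ are known $C^2$ maps. The *type* $\theta=(\theta_1,\dots,\theta_n)$ lies in $\mathbb R^N$, where $N=nm$. The true type $\theta^*$ is unknown.

The planner wants the response $x^d\in\operatorname{int}X$ and the payments $v^d$. It chooses incentives from a nonempty set $A\subset\mathbb R^{ns}$ whose elements satisfy $\langle\Psi(x^d),\alpha_i\rangle=v_i^d$ for all $i$. The set $A$ may contain all such $\alpha$, as in [1], or may be restricted in any way. Payments are therefore correct whenever the response is $x^d$. Let $e(x)$ be the distance from $x$ to $x^d$, and let $B=\max_Xe$.

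Write $\omega_i=D_if_i$, $h_i=D_{ii}^2f_i$ and $u_\pm=\max\{\pm u,0\}$. We use two *residuals*:
$$
r_1(\theta;x,\alpha)=|\omega(x;\theta,\alpha)|,\qquad r_2(\theta;x,\alpha)=\Big(\sum_i\sigma_i^2\Big)^{1/2},
$$
where
$$
\sigma_i=\begin{cases}\big(\omega_i^2+(h_i)_-^2\big)^{1/2}&\text{if }x_i\in\operatorname{int}X_i,\\ (\omega_i)_-&\text{if }x_i\text{ is a left endpoint},\\ (\omega_i)_+&\text{if }x_i\text{ is a right endpoint}.\end{cases}
$$
The first residual vanishes at interior local Nash equilibria, which are the responses considered in [1]. The second vanishes at all local Nash equilibria. On $\operatorname{int}X$ we have $r_1\le r_2$. Both residuals are convex and $L$-Lipschitz in $\theta$, where
$$L=\max_{i,x}\big(|D_i\Phi(x)|^2+|D_{ii}^2\Phi(x)|^2\big)^{1/2}.$$

In round $k=1,2,\dots$ the planner announces $\alpha^k\in A$ and then observes $x^k\in X$. **The response may depend arbitrarily on $\alpha^k$ and on the past.** For the residual $r$ in use, set
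$$
e_k=e(x^k),\qquad w_k=r(\theta^*;x^k,\alpha^k),\qquad \|u\|_T=\Big(\sum_{k\le T}|u_k|^2\Big)^{1/2}.
$$
The planner does not observe the *disturbance* $w_k$. It accounts for unfinished adjustment, modeling error, deliberate deviations and cost shocks. For example, if $x^k$ is a local Nash equilibrium after $\nu_i^kx_i$ is added to each cost, then $r_2(\theta^*;x^k,\alpha^k)\le|\nu^k|$. Reading $w_k$ as a disturbance presumes, as in [1], that exact responses exist. The proofs do not use this.

**Definition 1.** An incentive $\alpha\in A$ *induces* the target for $\theta$ if $\omega(x^d;\theta,\alpha)=0$ and $h_i(x^d;\theta,\alpha)>0$ for all $i$. For $\kappa,\delta>0$, such an incentive

- *$\kappa$-implements* $\theta$ if $e(x)\le\kappa\,r_1(\theta;x,\alpha)$ for all $x\in X$;
- *$(\kappa,\delta)$-implements* $\theta$ if, for every $x\in X$, either $r_2(\theta;x,\alpha)\ge\delta$, or $x\in\operatorname{int}X$ and $e(x)\le\kappa\,r_1(\theta;x,\alpha)$.

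Assumption 1 of [1] asks that the target can be induced for every candidate type. Implementation adds uniqueness and non-degeneracy, as the next lemma shows.

**Lemma 1.** *Suppose $\alpha$ induces the target for $\theta$ and $D_x\omega(x^d;\theta,\alpha)$ is invertible. If $x^d$ is the only zero of $r_1(\theta;\cdot,\alpha)$, then $\alpha$ $\kappa$-implements $\theta$ for some $\kappa$. If $x^d$ is the only zero of $r_2(\theta;\cdot,\alpha)$, then $\alpha$ $(\kappa,\delta)$-implements $\theta$ for some $\kappa,\delta$.*

*Proof.* Invertibility gives $|\omega|\ge c\,e$, with $c>0$, on an open ball $U\subset\operatorname{int}X$ about $x^d$. Both residuals are lower semicontinuous in $x$. A residual with no zero on the compact set $X\setminus U$ is therefore bounded below there by a positive constant. Since $e\le B$, both claims follow. ∎

Some uniqueness is necessary. If every incentive leaves the true game with an equilibrium other than $x^d$, the agents can miss the target in every round, whatever the planner knows. The diagonally strictly convex games of [3] meet the second condition of Lemma 1 with affine incentives.

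The implementable types need not form a convex set. Take $x^d=0$, affine incentives, and nominal marginal costs $(x_1+ax_2,\;ax_1+x_2)$. This game is $\kappa$-implementable for some $\kappa$ when $a=0$ or $a=2$, but not when $a=1$.

## 3 Utility Learning Formulation

### 3.1 Utility Learning from Exact Responses

When $w\equiv0$, the planner keeps the set of consistent types
$$
\Theta^k=\{\theta\in\mathbb R^N:\ r(\theta;x^t,\alpha^t)=0\text{ for all }t<k\},
$$
which contains $\theta^*$. With the regressors $\xi_i^k=D_i\Phi(x^k)$, we have
$$
\omega_i(x^k;\theta,\alpha^k)-\omega_i(x^k;\theta^*,\alpha^k)=\langle\xi_i^k,\theta_i-\theta_i^*\rangle. \tag{1}
$$

### 3.2 A General Framework for Utility Learning

Under disturbances no type can be discarded, and linearity plays no role in the learning step. A *design problem* consists of nonempty sets $X,A,\Theta$, an error $e:X\to[0,B]$, and a residual $r:\Theta\times X\times A\to[0,\infty)$. Give $\Theta$ the pseudometric
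$$
\rho(\theta,\theta')=\sup_{x,\alpha}|r(\theta;x,\alpha)-r(\theta';x,\alpha)|.
$$
Let $D\in(0,\infty)$ bound its diameter, and put $\varepsilon_j=2^{-j}D$. Suppose $\Theta$ is covered by $K_j\ge2$ sets of diameter at most $\varepsilon_j$, and define the Dudley sum
$$
\mathcal D=\sum_{j\ge1}\varepsilon_{j-1}\sqrt{\log K_j}\ \ge D .
$$
We assume $\mathcal D<\infty$.

If $\Theta$ lies in a ball of radius $R$ in $\mathbb R^N$ and $r$ is $L$-Lipschitz in $\theta$, we may take $D=2LR$ and $K_j=(1+2^{j+1})^N$. Then $\mathcal D=O(LR\sqrt N)$. The sum is also finite for nonparametric classes with $\log K_j=O(2^{pj})$ and $p<2$.

Turn each cover into a partition and take successive common refinements. This gives a tree of nonempty cells with root $\Theta$. Cells of depth $j$ have diameter at most $\varepsilon_j$. A cell $C$ of depth $j-1$ has a set $\operatorname{ch}(C)$ of at most $K_j$ children. Fix a point $\theta_C$ in each cell.

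Write $\ell_k(\theta)=r(\theta;x^k,\alpha^k)$ and $F_t=\sum_{k\le t}\ell_k^2$. Given $\lambda>0$ and a depth $J$, set
$$\beta_j=\frac{\lambda\sqrt{\log K_j}}{\varepsilon_{j-1}\mathcal D}.$$
Define $W_t^{\lambda,J}(C)=\inf_CF_t$ for cells of depth $J$. For cells of depth $j-1<J$, define
$$
W_t^{\lambda,J}(C)=-\frac1{\beta_j}\log\Big(\frac1{|\operatorname{ch}(C)|}\sum_{C'\in\operatorname{ch}(C)}\exp\big(-\beta_jW_t^{\lambda,J}(C')\big)\Big). \tag{2}
$$

**The update.** Start with $S_0=\mathcal D^2$. In round $k$, use
$$\lambda_k=\frac{\mathcal D}{2\sqrt{S_{k-1}}},\qquad J_k=1+\lceil\log_2k\rceil.$$
Descend from the root, moving from a cell $C$ of depth $j-1$ to its child $C'$ with probability
$$
q_k(C'\mid C)\propto\exp\big(-\beta_jW_{k-1}^{\lambda_k,J_k}(C')\big).
$$
Let $p_k(C)$ be the probability of reaching the cell $C$ of depth $J_k$. The estimate is the finitely supported distribution $\pi_k$ that puts mass $p_k(C)$ on $\theta_C$. After observing $x^k$, set
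$$
\mu_k=\sum_Cp_k(C)\Big(\inf_CF_k-\inf_CF_{k-1}\Big),\qquad S_k=S_{k-1}+\mu_k .
$$
Nothing is sampled, so the update is deterministic.

**Lemma 2.** *For every sequence of nonnegative $1$-Lipschitz functions $\ell_k$ on $(\Theta,\rho)$, every $\theta\in\Theta$ and every $T$,*
$$
\Big(\sum_{k\le T}\mathbb E_{\pi_k}\ell_k^2\Big)^{1/2}\le\Big(\sum_{k\le T}\ell_k(\theta)^2\Big)^{1/2}+7\mathcal D .
$$

The proof is in Appendix A.

## 4 Incentive Design Formulation

Given $\pi_k$, the planner seeks an incentive under which any response far from the target has a large mean squared residual under $\pi_k$.

**Definition 2.** A number $g\ge0$ is *admissible* for a design problem if, for every finitely supported distribution $\pi$ on $\Theta$ and every $\zeta>0$, some $\alpha\in A$ satisfies
$$
e(x)^2\le g^2\,\mathbb E_{\theta\sim\pi}\,r(\theta;x,\alpha)^2+\zeta\qquad\text{for all }x\in X. \tag{3}
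$$
Let $g^*$ be the infimum of the admissible numbers, with $\inf\emptyset=\infty$.

If $g^*$ is finite, it is itself admissible. Indeed, multiplying (3) for $g>g^*$ by $(g^*/g)^2$ gives (3) for $g^*$ with slack $\zeta+(1-(g^*/g)^2)B^2$, which can be made arbitrarily small.

**Proposition 1.**

*(a) In the model of Section 2, let $\Theta$ be any set of pairs $(\theta,\kappa)$ such that $\theta$ is $\kappa$-implementable. Give the pair the residual $\kappa\,r_1(\theta;x,\alpha)$. Then $\sqrt{N+1}$ is admissible.*

*(b) In the same model, let $\Theta$ be a set of $(\kappa,\delta)$-implementable types that can be partitioned into $M$ sets of Euclidean diameter at most $\delta/(2L)$. For the residual $r_2$, the number $g$ given by*
$$g^2=\max\{2(N+1)\kappa^2,\ 8MB^2/\delta^2\}$$
*is admissible.*

*(c) In any design problem, suppose $\Theta$ is convex, $r$ is convex in $\theta$, and each $\theta$ has an incentive with $e\le\kappa\,r(\theta;\cdot,\alpha)$. Then $\kappa$ is admissible.*

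*Proof.* Let $z$ be a finitely supported random vector in $\mathbb R^{N+1}$, and let $Z=\mathbb Ezz^\top$, with pseudoinverse $Z^+$. Then
$$\mathbb E\,z^\top Z^+z=\operatorname{rank}Z\le N+1.$$
Every $\hat z$ in the support lies in the range of $Z$. Applying Cauchy–Schwarz to each row of an arbitrary matrix $H$ therefore gives
$$
|H\hat z|^2\le(\hat z^\top Z^+\hat z)\,\mathbb E|Hz|^2. \tag{4}
$$
Since $\omega$ is affine in $\theta$, we can write $\omega(x;\theta,\alpha)=H(x,\alpha)\binom{\theta}{1}$.

(a) Take $z=\kappa\binom\theta1$. Some $(\hat\theta,\hat\kappa)$ in the support of $\pi$ has $\hat z^\top Z^+\hat z\le N+1$. Choose $\alpha$ that $\hat\kappa$-implements $\hat\theta$. By (4), for every $x$,
$$
e(x)^2\le|H(x,\alpha)\hat z|^2\le(N+1)\,\mathbb E_\pi\big[\kappa^2r_1(\theta;x,\alpha)^2\big].
$$

(b) Take $z=\binom\theta1$. By Markov's inequality, the types with $z^\top Z^+z>2(N+1)$ have mass at most $1/2$. The parts of the partition with mass below $1/(2M)$ have total mass below $1/2$. Choose $\hat\theta$ in the support outside both sets, and choose $\alpha$ that $(\kappa,\delta)$-implements it.

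If $x$ is interior and $e(x)\le\kappa r_1(\hat\theta;x,\alpha)$, then (4) and $r_1\le r_2$ give $e(x)^2\le2(N+1)\kappa^2\,\mathbb E_\pi r_2^2$. Otherwise $r_2(\hat\theta;x,\alpha)\ge\delta$, so $r_2\ge\delta/2$ throughout the part containing $\hat\theta$. Then $\mathbb E_\pi r_2^2\ge\delta^2/(8M)$, while $e(x)\le B$.

(c) Use the incentive for the mean of $\pi$ and apply Jensen's inequality. ∎

## 5 Convergence with Exact Responses

> **Algorithm 1.** In round $k$, select $\theta^k\in\Theta^k$ and issue $\alpha^k\in A$ as follows.
>
> 1. If $r=r_1$, choose a pair such that $\alpha^k$ $\kappa$-implements $\theta^k$ for some $\kappa$.
> 2. If $r=r_2$, choose a pair such that $|\theta^k|\le l$ and $\alpha^k$ $(l,1/l)$-implements $\theta^k$, with the positive integer $l$ as small as possible.
> 3. If there is no such pair, choose any pair such that $\alpha^k$ induces the target for $\theta^k$.

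**Theorem 1.** *Suppose $w\equiv0$ and the target can be induced for $\theta^*$. Then Algorithm 1 is well defined and has the following properties.*

*(a) Let $r=r_1$. For each $i$, the prediction error $\langle\xi_i^k,\theta_i^k-\theta_i^*\rangle$ is nonzero in at most $m$ rounds. Moreover, $\theta_i^k=\theta_i^*$ whenever $\xi_i^1,\dots,\xi_i^{k-1}$ span $\mathbb R^m$.*

*(b) If $r=r_1$ and $\theta^*$ is $\kappa$-implementable for some $\kappa$, then $x^k\ne x^d$ in at most $nm$ rounds.*

*(c) If $r=r_2$ and $\theta^*$ is $(l,1/l)$-implementable for an integer $l\ge|\theta^*|$, then $x^k\ne x^d$ in at most $nm+(1+2Ll^2)^{nm}$ rounds.*

*Proof.* Since $\theta^*\in\Theta^k$, a pair always exists.

(a) By (1), $\theta_i^k-\theta_i^*$ is orthogonal to all earlier regressors of agent $i$. This proves the second claim. It also shows that a nonzero prediction error increases the dimension of their span, which can happen at most $m$ times.

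(b) Step 1 always succeeds. If $x^k\neq x^d$, then $\omega(x^k;\theta^k,\alpha^k)\ne0$, so by (1) some agent's prediction error is nonzero. Apply (a).

(c) Step 2 always succeeds with an integer at most $l$. Hence $|\theta^k|\le l$ and $\alpha^k$ $(l,1/l)$-implements $\theta^k$. A round with $x^k\ne x^d$ is then of one of two kinds.

In the first kind, $x^k$ is interior and $r_1(\theta^k;x^k,\alpha^k)>0$. The argument of (a), applied to the rounds with interior responses, bounds the number of such rounds by $nm$.

In the second kind, $r_2(\theta^k;x^k,\alpha^k)\ge1/l$. Every later estimate has zero residual on this observation, and so lies at distance at least $1/(Ll)$ from $\theta^k$. By comparing volumes, a ball of radius $l$ contains at most $(1+2Ll^2)^N$ points with this separation. ∎

Part (a) strengthens both conclusions of the main theorem of [1]. Under its excitation hypothesis, the parameters are exact after one round. Parts (b) and (c) go further: the observed responses and payments eventually equal their targets, even if $\theta^*$ is never identified.

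## 6 Convergence under Arbitrary Disturbances

> **Algorithm 2.** Fix a design problem and an admissible $g$. In round $k$:
>
> 1. Compute $\pi_k$ as in Section 3.2.
> 2. Issue $\alpha^k$ satisfying (3) with $\pi=\pi_k$ and $\zeta=2^{-k}$.
> 3. Observe $x^k$ and update $F_k$ and $S_k$.

The number $g^*$ is defined by a single round of play. The next theorem shows that it is exactly the optimal gain of the repeated problem.

**Theorem 2.** *Consider a design problem with $\mathcal D<\infty$.*

*(a) For every admissible $g$, and in particular for $g=g^*<\infty$, Algorithm 2 guarantees*
$$
\|e\|_T\le g\,\|w\|_T+7g\mathcal D+1
$$
*for all $\theta^*\in\Theta$, all response sequences and all $T$.*

*(b) For every $0\le g<g^*$ there is $c>0$ with the following property. Against any planner there are a type $\theta^*\in\Theta$ and a response sequence such that $\|e\|_T\ge g\|w\|_T+c\sqrt T$ for infinitely many $T$.*

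*Proof.* (a) Summing (3) gives $\|e\|_T^2\le g^2\sum_{k\le T}\mathbb E_{\pi_k}\ell_k^2+1$. Take square roots and apply Lemma 2 with $\theta=\theta^*$.

(b) Since $g$ is not admissible, there are a finitely supported $\pi$ and $\zeta>0$ such that every $\alpha$ has a response violating (3). Let the agents always choose such a response. Then
$$
\|e\|_T^2>g^2\,\mathbb E_\pi F_T+\zeta T\qquad\text{for all }T.
$$
For each $T$, some $\theta$ in the support has $F_T(\theta)\le\mathbb E_\pi F_T$. As the support is finite, one type $\theta^*$ does so for infinitely many $T$. For these $T$ we have $g\|w\|_T<\|e\|_T\le B\sqrt T$, and hence
$$
\|e\|_T-g\|w\|_T\ge\frac{\zeta T}{\|e\|_T+g\|w\|_T}\ge\frac{\zeta}{2B}\sqrt T .\qquad∎
$$

For a bounded convex set of $\kappa$-implementable types, Proposition 1(c) gives gain $\kappa$, in line with known results for gradient methods [7, 15]. We now return to Section 2 and remove all prior information about the type.

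**Theorem 3 (main result).**

*(a) For every $\eta>0$ there is a deterministic planner, depending only on $X,\Phi,\Psi,A,x^d$ and $\eta$, with the following property. Let $r=r_1$. Whenever $\theta^*\in\mathbb R^{nm}$ is $\kappa$-implementable,*
$$
\|e\|_T\le(1+\eta)\sqrt{nm+1}\;\kappa\,\|w\|_T+C \tag{5}
$$
*for all response sequences and all $T$. The constant $C$ depends on the model, $\theta^*$, $\kappa$ and $\eta$, but not on $T$ or the responses. If $w\equiv0$, the same planner misses the target at most $nm$ times.*

*(b) Let $r=r_2$. There is a deterministic planner, depending only on $X,\Phi,\Psi,A$ and $x^d$, such that, whenever $\theta^*$ is $(\kappa,\delta)$-implementable for some $\kappa$ and $\delta$,*
$$\|e\|_T\le C(\|w\|_T+1)$$
*for all response sequences and all $T$. Here $C$ depends only on the model and $\theta^*$.*

*Proof.* Let $A_j=\{\alpha\in A:|\alpha|\le j\}$. For each part we construct an increasing sequence of design problems with a common admissible number $g$. We then run them in succession.

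*Step 1: the problems for (a).* Problem $j$ has incentive set $A_j$. Its types are the pairs $(\theta,\kappa')$ such that $|\theta|\le j$, $0<\kappa'\le j$, and some element of $A_j$ $\kappa'$-implements $\theta$. Its residual is $\kappa'r_1$.

This residual is Lipschitz in $(\theta,\kappa')$ on a bounded set, uniformly over $X\times A_j$, so the Dudley sum $\mathcal D_j$ is finite. By Proposition 1(a), $g=\sqrt{N+1}$ is admissible. For all $j$ from some $j_*$ on, the pair $(\theta^*,\kappa)$ is a type of problem $j$. Its residuals are $aw_k$, with $a=\kappa$.

*Step 2: the problems for (b).* Let $\Theta_l$ be the set of types with $|\theta|\le l$ that are $(l,1/l)$-implemented by an element of $A_l$. When $\Theta_l$ is nonempty, Proposition 1(b) gives an admissible number $g_l>0$ for $(\Theta_l,A_l,r_2)$.

Problem $j$ has incentive set $A_j$, types $(\theta,l)$ with $l\le j$ and $\theta\in\Theta_l$, and residual $2^{l/2}g_lr_2$. This residual is bounded, and it is Lipschitz on each of finitely many bounded pieces. Hence $\mathcal D_j<\infty$.

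Any distribution $\pi$ gives mass at least $2^{-l}$ to some index $l$. Choose $\alpha$ satisfying (3) with $g_l$ for the conditional distribution on that index. Then
$$
e^2\le g_l^2\,\mathbb E_\pi[r_2^2\mid l]+\zeta\le\mathbb E_{(\theta,l')\sim\pi}\big[2^{l'}g_{l'}^2r_2^2\big]+\zeta ,
$$
so $g=1$ is admissible. Fix $j_*$ with $\theta^*\in\Theta_{j_*}$. For $j\ge j_*$, the pair $(\theta^*,j_*)$ is a type of problem $j$. Its residuals are $aw_k$, with $a=2^{j_*/2}g_{j_*}$.

*Step 3: restarts.* Discard any initial problems that have no types, and renumber. Put
$$c_j=7g\mathcal D_j+1,\qquad\epsilon=\frac{\eta}{1+\eta},$$
taking $\eta=1$ in part (b). In epoch $j$, run Algorithm 2 afresh on problem $j$. Let $E_j$ and $V_j$ be the $\ell_2$ norms of the errors and disturbances over the rounds of epoch $j$ played so far. End the epoch as soon as $E_j\ge c_{j+1}/\epsilon$. This rule uses only observed quantities.

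At time $T$, every epoch $j$ that has begun satisfies the following.

- We have $E_j\le c_{j+1}/\epsilon+B$, by the stopping rule.
- If $j\ge j_*$, then $E_j\le gaV_j+c_j$, by Theorem 2(a).
- If $j\ge2$, then $c_j\le\epsilon E_{j-1}$, because epoch $j-1$ has ended.

Use the first bound for $j<j_*$, the second for $j\ge j_*$, and the third for $j>j_*$. Minkowski's inequality gives
$$
\|e\|_T\le\sum_{j<j_*}\big(c_{j+1}/\epsilon+B\big)+c_{j_*}+ga\|w\|_T+\epsilon\|e\|_T .
$$
Since $1/(1-\epsilon)=1+\eta$, this proves (5) and part (b).

*Step 4: exact responses in (a).* Before the first epoch, run step 1 of Algorithm 1 for as long as it finds a pair. During this phase $\Theta^k$ is a nonempty affine space. Each round with $x^k\ne x^d$ removes $\theta^k$ from it, so the space either loses a dimension or becomes empty.

Whatever the disturbances, the phase therefore contains at most $N+1$ such rounds, and it adds at most $B\sqrt{N+1}$ to $C$. If $w\equiv0$, the phase never ends and Theorem 1(b) applies. ∎

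**Corollary 1.** *In either part of Theorem 3, if $\sum_kw_k^2<\infty$, then $\sum_ke_k^2<\infty$, $x^k\to x^d$, and the payments converge to $v^d$.*

*Proof.* The first two claims follow from the theorem. If the initial phase lasts forever, only finitely many rounds miss the target. Otherwise, each completed epoch has $E_j\ge1$, so there are finitely many epochs and the incentives are bounded. The payment errors $\langle\Psi(x^k)-\Psi(x^d),\alpha_i^k\rangle$ then tend to zero. ∎

The learning step also handles myopic agents. Let $y^k$ denote the history before round $k$, and suppose that
$$
x^k=G(y^k;\theta^*)+\Gamma(y^k;\alpha^k)+\nu^k\in\mathbb R^n .
$$
Here $G$ and $\Gamma$ are known, $G$ may be nonlinear in $\theta$, and $\nu^k$ is arbitrary. Assume that $\Gamma(y;\cdot):A\to\mathbb R^n$ is onto for every $y$. In the linear model this is the rank condition of [1, Section 4.2].

**Corollary 2.** *Suppose $\theta^*\in\Theta$, where $\Theta$ has finite Dudley sum $\mathcal D$ in the pseudometric $\sup_y|G(y;\theta)-G(y;\theta')|$. Then a planner can guarantee $\|x-x^d\|_T\le\|\nu\|_T+7\mathcal D$ for all $T$.*

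*Proof.* Run the update with $\ell_k(\theta)=|x^k-G(y^k;\theta)-\Gamma(y^k;\alpha^k)|$. Choose $\alpha^k$ so that $\mathbb E_{\pi_k}G(y^k;\theta)+\Gamma(y^k;\alpha^k)=x^d$. Jensen's inequality gives $|x^k-x^d|^2\le\mathbb E_{\pi_k}\ell_k^2$. Since $\ell_k(\theta^*)=|\nu^k|$, Lemma 2 completes the proof. ∎

In particular, the long-run mean squared tracking error is at most the noise power. This gives the performance guarantee of [1, Section 6] on every sample path, without excitation, independence or a linear parameterization.

## 7 Examples

### 7.1 Optimality of the Constants

Let $X=[-1,1]^n$, $x^d=0$ and $v_i^d=1$. Choose smooth functions $b_1,\dots,b_m$, each with range $[-3,3]$, supported in disjoint closed intervals $I_j\subset(1/2,1)$. Define
$$
\phi_j(x)=\sum_i\int_0^{x_i}t\,b_j(t)\,dt,\qquad\Phi=(\phi_1,\dots,\phi_m),\qquad\Psi=\big(1+\tfrac12|x|^2,\,-\Phi\big).
$$
The payment constraint fixes the first coefficient of each incentive at $1$. Identify $\alpha$ with the remaining $N$ coefficients. Then
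$$
\omega_i(x;\theta,\alpha)=x_i\Big(1+\sum_j(\theta_{ij}-\alpha_{ij})\,b_j(x_i)\Big). \tag{6}
$$
The choice $\alpha=\theta$ gives $\omega(x)=x$, so it $1$-implements $\theta$. The point $0$ is a local Nash equilibrium for every $(\theta,\alpha)$, so exact responses always exist.

**Proposition 2.** *The following hold for all $n,m\ge1$.*

*(a) Let $A=\mathbb R^N$. Against any deterministic planner there are a type $\theta^*\in\{0,1\}^N$ and exact interior local Nash responses that miss the target $nm$ times.*

*(b) Let $A=\Theta$ be the set of the $2N$ signed coordinate vectors, and let $r=r_1$. Every type in $\Theta$ is $1$-implementable, and $g^*=\sqrt{nm+1}$. Hence no factor smaller than $\sqrt{nm+1}$ is possible in (5), even with $o(\sqrt T)$ in place of $C$.*

*Proof.* (a) Assign a different pair $(i,j)$ to each of the first $N$ rounds. In the round $k$ assigned to $(i,j)$, fix $\theta^*_{ij}\in\{0,1\}$ with $|\theta^*_{ij}-\alpha^k_{ij}|\ge1/2$.

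By (6), $\omega_i$ is negative at some point of $I_j$ and positive at its right endpoint. Agent $i$'s cost therefore has a local minimum between these two points. Let agent $i$ play that minimum and let the others play $0$. This is a local Nash equilibrium whatever the other coordinates of $\theta^*$ are. All $N$ responses are thus consistent with the final $\theta^*$.

(b) Proposition 1(a) gives the upper bound. For the lower bound, let $\pi$ be uniform on $\Theta$, so that $\mathbb E\theta_{ij}=0$ and $\mathbb E\theta_{ij}^2=1/N$.

Given $\alpha$, let its nonzero coordinate be $\alpha_{ij}=\tau\in\{\pm1\}$. Choose $x_i\in I_j$ with $b_j(x_i)=\tau N/(N+1)$, and set the other actions to $0$. By (6), only $\omega_i$ can be nonzero, and
$$
\omega_i=x_i\,\frac{1+N\tau\theta_{ij}}{N+1},\qquad\mathbb E_\pi r_1^2=\frac{x_i^2}{N+1}=\frac{e(x)^2}{N+1}.
$$
Since $e(x)>1/2$, no $g<\sqrt{N+1}$ is admissible. The last claim follows from Theorem 2(b). ∎

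Part (a) uses the unrestricted incentives of [1], while part (b) uses a finite menu.

### 7.2 The Cost of Second-Order Information

The bounds in Theorem 1(c) and Proposition 1(b) can be exponential in $N$. This cannot be avoided, even with one agent and with $\kappa,\delta,L$ absolute constants.

Let $X$ be the circle $\mathbb R/2\pi\mathbb Z$, with $x^d=0$ and $v^d=-1$. There are $M=\lfloor\exp(m/16)\rfloor$ unit vectors $\theta^1,\dots,\theta^M\in\mathbb R^m$ with pairwise inner products at most $1/2$. To see this, take normalized random sign vectors and apply Hoeffding's inequality and a union bound.

For distinct, sufficiently small numbers $t_l$, let
$$
U_l(x)=-\cos x+t_l\big(\sin x-\tfrac12\sin2x\big).
$$
Each $U_l$ is a small $C^2$ perturbation of $-\cos x$. It has exactly two critical points: a minimum at $0$, and a maximum $u_l$ with $e(u_l)\ge3$ and $|U_l''(u_l)|\le3/2$. The points $u_l$ are distinct, because the equation $U_l'(u_l)=0$ determines $t_l$.

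Fix a smooth, compactly supported function $\chi$ equal to $u^2/2$ near $0$. Put
$$
\Phi(x)=-4\sum_l\theta^l\,a^2\chi\big((x-u_l)/a\big),
$$
where $a\in(0,1]$ is so small that the supports are disjoint and avoid $0$. Let the menu consist of the incentives $U_l-\langle\Phi,\theta^l\rangle$. Under incentive $l$, type $\theta^l$ has cost $U_l$. Thus every type is $(\kappa,\delta)$-implementable, and $\kappa,\delta,L$ do not depend on $m$.

Under incentive $l$, every other type has zero derivative at $u_l$, and second derivative at least $-3/2+4(1-1/2)>0$. So $u_l$ is a strict local minimum for all types except $\theta^l$, whose residual there is at most $3/2$.

Answering incentive $l$ with $u_l$ therefore rules out only one type, and any deterministic planner can be forced to miss $M-1$ times. Taking $\pi$ uniform in (3) also gives $g^*\ge2\sqrt M$.

### 7.3 Coupled Oscillators

The oscillator game of [1] is played on the torus. Its nominal costs are $c_i(x)=-\theta_i\cos x_i+\cos(x_1-x_2)$, and its incentives are
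$$\alpha_{i1}\sin(x_i-x_i^d)+\alpha_{i2}\cos(x_i-x_i^d).$$
The game is not monotone, and [4] treats it only on a box where it becomes strongly monotone.

Let $v_i^d=-K$, so that $\alpha_{i2}=-K$. The choice $\alpha_{i1}=-D_ic_i(x^d)$ makes $x^d$ stationary. As $K\to\infty$, the incentivized costs divided by $K$ converge in $C^2$ to $-\cos(x_i-x_i^d)$. In this limit game, $x^d$ is non-degenerate and is the only zero of $r_2$. Both properties persist for large $K$, by non-degeneracy near $x^d$ and by compactness elsewhere.

For such $K$, Lemma 1, Theorem 1(c) and Theorem 3(b) apply on the whole torus. They hold whichever local equilibria the agents select, and whether or not the data are exciting.

## 8 Conclusion

If an informed planner can make the target the unique, non-degenerate solution of the equilibrium conditions, an uninformed planner can learn to steer the agents there. For the first-order conditions, the worst-case price of not knowing the type is $nm$ missed rounds without noise and a factor $\sqrt{nm+1}$ in gain with noise. For a given class of games, the optimal gain is the one-round value $g^*$.

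Our planners search over nonconvex sets and use covers whose size is exponential in the dimension. Whether the same guarantees can be achieved efficiently for structured non-monotone games remains open.

## Appendix A: Proof of Lemma 2

*Step 1: a one-level inequality.* Let $U$ be a random variable with values in $[a,a+\varepsilon]$, where $a\ge0$, and let $\beta>0$. We claim that
$$
-\frac1\beta\log\mathbb E\exp(-\beta U^2)\ge(1-2\beta\varepsilon^2)\,\mathbb EU^2. \tag{7}
$$
The variable $V=U^2-a^2$ satisfies $0\le V\le2\varepsilon U$. Using $\exp(-t)\le1-t+t^2/2$ for $t\ge0$, and $\log u\le u-1$, we get
$$\log\mathbb E\exp(-\beta V)\le-\beta\,\mathbb EV+2\beta^2\varepsilon^2\,\mathbb EU^2.$$
This rearranges to (7).

*Step 2: telescoping.* The rates $\beta_j$ satisfy
$$
\sum_j\beta_j\varepsilon_{j-1}^2=\lambda,\qquad\sum_j\frac{\log K_j}{\beta_j}=\frac{\mathcal D^2}\lambda. \tag{8}
$$
The right side of (2) is nondecreasing in each child's value. By the power mean inequality, it is nonincreasing in $\beta_j$. It also lies between the smallest child value and that value plus $(\log K_j)/\beta_j$.

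It follows that $W_t^{\lambda,J}(\Theta)$ does not decrease when $\lambda$ decreases. It does not decrease when $J$ increases either, because $W_t^{\lambda,J+1}(C)\ge\inf_CF_t$ for every cell $C$ of depth $J$. Following the cells that contain $\theta$ and using (8) gives
$$W_t^{\lambda,J}(\Theta)\le F_t(\theta)+\mathcal D^2/\lambda.$$

Put $\Delta_k(C)=W_k^{\lambda_k,J_k}(C)-W_{k-1}^{\lambda_k,J_k}(C)$. The sequence $\lambda_k$ is nonincreasing, $J_k$ is nondecreasing, and $W_0=0$. Therefore
$$
\sum_{k\le T}\Delta_k(\Theta)\le W_T^{\lambda_T,J_T}(\Theta)\le F_T(\theta)+2\mathcal D\sqrt{S_T}. \tag{9}
$$

*Step 3: one round.* For a cell $C$ of depth $j-1<J_k$, equation (2) gives
$$
\Delta_k(C)=-\frac1{\beta_j}\log\sum_{C'\in\operatorname{ch}(C)}q_k(C'\mid C)\exp\big(-\beta_j\Delta_k(C')\big). \tag{10}
$$
For cells of depth $J_k$, the definition gives
$$
\inf_C\ell_k^2\le\Delta_k(C)\le\sup_C\ell_k^2. \tag{11}
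$$
By (10) and induction, (11) holds at all smaller depths too.

Consequently, for a cell $C$ of depth $j-1$, the numbers $\sqrt{\Delta_k(C')}$ with $C'\in\operatorname{ch}(C)$ lie in $[a,a+\varepsilon_{j-1}]$, where $a=\inf_C\ell_k$. Applying (7) to (10) yields
$$
\Delta_k(C)\ge(1-2\beta_j\varepsilon_{j-1}^2)\sum_{C'}q_k(C'\mid C)\,\Delta_k(C').
$$
Since $\lambda_k\le1/2$, (8) shows that these factors lie in $[0,1]$ and that their product is at least $1-2\lambda_k$. Iterating from the root gives $\Delta_k(\Theta)\ge(1-2\lambda_k)\mu_k$.

By (11), both $\sqrt{\mu_k}$ and $\sqrt{\Delta_k(\Theta)}$ lie between $\inf_\Theta\ell_k$ and $\sup_\Theta\ell_k$. They therefore differ by at most $D\le\mathcal D$. Combining these two facts, the gap $d_k=(\mu_k-\Delta_k(\Theta))_+$ satisfies
$$
d_k\le\min\Big\{\frac{\mathcal D\mu_k}{\sqrt{S_{k-1}}},\ 2\mathcal D\sqrt{\mu_k}\Big\}.
$$
Hence
$$d_k\big(\sqrt{S_k}+\sqrt{S_{k-1}}\big)\le d_k\big(2\sqrt{S_{k-1}}+\sqrt{\mu_k}\big)\le4\mathcal D\mu_k.$$
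As $\mu_k=S_k-S_{k-1}$, this means
$$
d_k\le4\mathcal D\big(\sqrt{S_k}-\sqrt{S_{k-1}}\big). \tag{12}
$$

*Step 4: conclusion.* Summing (12) and adding (9) gives
$$
S_T-\mathcal D^2\le F_T(\theta)+2\mathcal D\sqrt{S_T}+4\mathcal D\big(\sqrt{S_T}-\mathcal D\big).
$$
Thus $S_T\le F_T(\theta)+6\mathcal D\sqrt{S_T}$, and so $\sqrt{S_T}\le\sqrt{F_T(\theta)}+6\mathcal D$.

Finally, (11) gives $\ell_k(\theta_C)\le\sqrt{\Delta_k(C)}+\varepsilon_{J_k}$ for cells of depth $J_k$, and $\varepsilon_{J_k}\le D/(2k)$. By Minkowski's inequality,
$$
\Big(\sum_{k\le T}\mathbb E_{\pi_k}\ell_k^2\Big)^{1/2}\le\Big(\sum_{k\le T}\mu_k\Big)^{1/2}+\frac D2\Big(\sum_{k\ge1}k^{-2}\Big)^{1/2}\le\sqrt{F_T(\theta)}+7\mathcal D .\qquad∎
$$
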